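# Asymptotically sharp bounds on the computational efficiency index when only products and divisions are counted

Claude

*Autonomous unpublished manuscript*

**Abstract** Kumar, Gupta, Martínez and Singh assess the double step Secant method for $m$ equations by the index $CEI=q^{1/op}$, where $q$ is the order and $op$ is the number of products and divisions per iteration. For that method $\log CEI$ is of order $m^{-3}$. We ask how large this index can be in exact real arithmetic, with additions, sign tests and function evaluations left uncounted. For systems with a Lipschitz derivative and a regular zero, we prove that its supremum lies between $2^{1/(m+1)}$ and $2^{1/m}$. If the derivative of order $p-1$ is Lipschitz, the bounds are $p^{1/(m+1)}$ and $p^{1/m}$. The upper bound covers every method that repeats a fixed finite program, with memory and with partial derivatives of order below $p$. The lower bound comes from a derivative-free method of local order $p$ that uses $m$ products, one division and $O(p^3m^4)$ scalar evaluations per step. When the Jacobian at the zero is generic, $4m^2$ evaluations and $O(m\log^2m)$ products and divisions suffice for order two.

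**Keywords** Double step Secant method; Computational efficiency index; Lipschitz conditions; Lower bounds; Derivative-free methods

**Mathematics Subject Classification** 65H10 · 65Y20 · 68Q17

## 1 Introduction

Let $H:\mathbb R^m\to\mathbb R^m$, and let $\rho^*$ be a solution of

$$H(x)=0 \tag{1}$$

at which $H'(\rho^*)$ is nonsingular. Newton's method

$$x_{n+1}=x_n-H'(x_n)^{-1}H(x_n) \tag{2}$$

approximates $\rho^*$ with order two. The double step Secant method [2, 3] replaces the derivative by a divided difference $A_n=[x_n,y_n;H]$ and reaches order $1+\sqrt2$:

$$x_{n+1}=x_n-A_n^{-1}H(x_n),\qquad y_{n+1}=x_{n+1}-A_n^{-1}H(x_{n+1}). \tag{3}$$

Kumar, Gupta, Martínez and Singh [1] prove a semilocal convergence theorem for (3) under Lipschitz conditions on the divided difference. They then compare (3) with four related methods by two separate indices, going back to Ostrowski and Traub [4]:

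$$EI=q^{1/r},\qquad CEI=q^{1/op}.$$

Here $q$ is the order, $r$ is the number of scalar evaluations per iteration, and $op$ is the number of products and divisions per iteration. For (3) they find $op=(m^3+9m^2-m)/3$, which gives the best $CEI$ of the five. Other authors add a multiple of $r$ to $op$ [5]. That is a different index, and we do not study it.

Most limits on the order are stated in terms of evaluations; see [6] for a recent one. Limits in terms of multiplications were studied by Paterson [7] and Kung [8]. Kung showed that a rational iteration for an irrational algebraic number has order at most $2^{op}$. In that setting the equation is fixed and there are no free evaluations. We know of no earlier bound on the $CEI$ of [1] that holds for arbitrary methods for systems.

Our aim is to find how far this index can be improved. Let $CEI_p(m)$ be its supremum when $H^{(p-1)}$ is Lipschitz; the precise definition is in Section 2. The regularity assumed in [1] corresponds to $p=2$. We prove

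$$p^{1/(m+1)}\le CEI_p(m)\le p^{1/m}\qquad(m\ge1,\ p\ge2). \tag{4}$$

Thus, in the worst case, multiplying the number of correct digits by $p$ asymptotically costs at least $m$ and at most $m+1$ products and divisions. In particular, $\log CEI$ for (3) falls short of the optimum by a factor asymptotic to $0.262\ldots\cdot m^2$.

Several ingredients are classical. Our method applies the Jacobian by finite differences, as in Jacobian-free methods [9]. It also uses the Faddeev–LeVerrier recursion [10] and the substitution from Tougeron's implicit function theorem [11]. The impossibility proof uses perturbations hidden from the method, a standard device in information-based complexity [12], and a dimension count in the spirit of Winograd [13]. Its main difficulty is that evaluations of a nonlinear $H$ can themselves perform multiplications, and a method with memory may return to any nonlinearity it has found.

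Section 2 proves the lower bound on the number of operations. Section 3 constructs the methods and proves (4). Section 4 gives examples, and Section 5 concludes.

## 2 Lower bound for the number of products and divisions

Fix integers $m\ge1$ and $p\ge2$. Norms are Euclidean, and $\overline{\mathcal B}(x,R)$ is a closed ball. Let $\mathcal F_p$ be the class of maps $H:\mathbb R^m\to\mathbb R^m$ that have a Lipschitz derivative of order $p-1$ and a zero $\rho^*$ with $H'(\rho^*)$ nonsingular.

A *method* acts on finitely many real registers. Initially some registers hold the starting data, such as $x_0$, $y_0$ and parameters, and the others hold zero. An iteration is one pass through a fixed finite program without loops, built from the following instructions.

1. Load a real constant, copy, add or subtract.
2. Branch on the sign of a register.
3. Evaluate a component of $H$, or one of its partial derivatives of order at most $p-1$, at a point held in $m$ registers.
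4. Multiply or divide two registers, with the convention $t/0=0$.

The $n$th pass ends with an instruction that outputs $m$ designated registers as $x_n$. Only instructions of type 4 are *counted*, and $\nu_n$ denotes the number of these in the first $n$ passes. Registers keep their values, so memory and start-up phases are allowed. Newton's method and all five methods compared in [1] have this form.

A method has *order $q>1$ on $\mathcal F_p$* if, for every $H\in\mathcal F_p$, there is a nonempty open set of starting data from which

$$\|x_n-\rho^*\|\le\exp(-\bar q^{\,n})\quad\text{for each }\bar q\in(1,q)\text{ and all large }n.$$

Suppose also that all but finitely many iterations of each such run execute at most $op\ge1$ counted instructions. Then the method has index $q^{1/op}$. We define $CEI_p(m)$ as the supremum of these indices.

**Lemma 1** *For every $D$ there is $c\in(0,1)$ with the following property. If $f$ is a polynomial on $\mathbb R^m$ of degree at most $D$, then every closed cube of side $h$ contains a closed cube of side $ch$ on which $f$ is everywhere positive, everywhere negative or identically zero.*

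**Proof:** We may assume that the cube is the unit cube and that $\max|f|=1$ on it. By equivalence of norms, $\|\nabla f\|\le K$ there, for some $K=K(m,D)\ge1$. Then $|f|\ge1/2$ on a subcube of side $1/(2K\sqrt m)$ containing a maximum point of $|f|$. ∎

The next lemma says that uncounted instructions alone cannot follow a displacement $z$ of the zero.

**Lemma 2** *Fix a method and an integer $T$. There is a nonzero polynomial $\Pi$ in the entries of an $m\times m$ matrix such that each $J$ with $\Pi(J)\ne0$ admits $\gamma,\beta_0\in(0,1]$ with the following property.*

*Let $g\in C^p(\mathbb R^m,\mathbb R^m)$ satisfy $\sup\|g^{(j)}\|\le\beta_0$ for $1\le j\le p$. Execute a list of at most $T$ instructions of the method twice from the same register contents, once with a parameter $z\in\mathbb R^m$ and once with $z'$. Each evaluation in the list is applied to*

$$u\mapsto Ju+g(u)-\sigma Jz\qquad(\text{respectively, with }z'),$$

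*where $\sigma\in\{0,1\}$ depends only on its position in the list. If every counted instruction returns the same number in both executions, then the final contents $u,u'$ of any $m$ registers satisfy*

$$\|(u-z)-(u'-z')\|\ge\gamma\|z-z'\|. \tag{5}$$

**Proof:** Attach to each register a row vector $\ell(J)$ of polynomials in the entries of $J$, initially zero, and update it as follows.

- Copying, adding and subtracting act on the rows as they do on the registers.
- Loading a constant, a counted instruction, or evaluating a derivative sets the row of the target register to zero.
- Evaluating the $i$th component at a point whose rows form the matrix $M(J)$ gives the $i$th row of $JM(J)-\sigma J$.

All rows vanish at $J=0$. There are finitely many lists, choices of the $\sigma$'s and choices of $m$ registers, so only finitely many matrices $M$ occur. Let $\Pi$ be the product of the polynomials $\det(I-M(J))$. Then $\Pi(0)=1$.

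Fix $J$ with $\Pi(J)\ne0$. Choose $\gamma\le1$ such that $\|(I-M(J))v\|\ge2\gamma\|v\|$ for all $v$ and all these $M$. We claim that the contents $y,y'$ of any register in the two executions satisfy

$$|y-y'-\ell(J)(z-z')|\le K\beta_0\|z-z'\|,$$

where $K$ depends only on the method, $T$ and $J$.

This follows by induction along the list. Only evaluations need comment. By the induction hypothesis and $\beta_0\le1$, the two evaluation points differ by at most a constant times $\|z-z'\|$. The components of $g$ and their partial derivatives of order at most $p-1$ are $\beta_0$-Lipschitz. The affine part contributes the stated row for a value, and no difference for a derivative. This proves the claim, and taking $\sqrt mK\beta_0\le\gamma$ gives (5). ∎

**Theorem 1** *Consider a method in which every iteration executes at least one counted instruction. There is a nonzero polynomial $\Pi$ with the following property. Let $J$ be nonsingular with $\Pi(J)\ne0$, let $\beta>0$, and let $\Sigma$ be a countable set of starting data. Then there is $H\in\mathcal F_p$, with a unique zero $\rho^*$ and $H'(\rho^*)=J$, such that*

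*(a) $g(u)=H(u)-Ju$ is of class $C^p$, and $\sup\|g^{(j)}\|\le\beta$ for $0\le j\le p$;*

*(b) every run started from $\Sigma$ satisfies, with a constant $C$ independent of $n$,*

$$\|x_n-\rho^*\|\ge\exp\left(-C\,p^{\nu_n/m}\right),\qquad n\ge1. \tag{6}$$

**Proof:** Number the runs $1,2,\dots$, with repetitions if $\Sigma$ is finite. Cut each run into consecutive *segments*, each ending with its $m$th counted instruction. If a pass has at most $T_0$ instructions, then a segment has at most $T=(m+1)T_0$. Call a point *visited* if it is an evaluation point or an output iterate.

Take $\Pi,\gamma,\beta_0$ from Lemma 2. Decrease $\beta$ so that $\beta\le\beta_0$ and $\beta\|J^{-1}\|\le1/2$. We construct $H$ in stages. Stage $k$ treats the next segment of each of the runs $1,\dots,k$.

*Step 1: the perturbations.* Let $\psi\in C^p(\mathbb R)$ equal $1$ on $(-\infty,0]$, equal $0$ on $[1,\infty)$, and be a polynomial of degree $2p+1$ on $[0,1]$. Start from $H_1(u)=Ju$, $\rho_1=0$ and $R_1=1$. Stage $k$ will select an interval $[a_k,b_k]\subset[R_k^2/2,R_k^2]$ and a vector $z_k$. We then set

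$$\chi_k(u)=\psi\!\left(\frac{\|u-\rho_k\|^2-a_k}{b_k-a_k}\right),\qquad H_{k+1}=H_k-\chi_kJz_k,\qquad\rho_{k+1}=\rho_k+z_k.$$

Put $\omega_k=2^{-Tk-1}$. We will have $b_k-a_k\ge\omega_kR_k^2$. Since $\omega_kR_k\le1$, the chain rule then gives $\|\chi_k^{(j)}\|\le K(\omega_kR_k)^{-p}$ for $0\le j\le p$, with $K=K(p)\ge1$.

Let $c$ be the constant of Lemma 1 for the degree $D=D(m,p,T)$ specified in Step 2. Define

$$h_k=\frac{2^{-k}\beta\,(\omega_kR_k)^p}{\sqrt m\,K(1+\|J\|)},\qquad R_{k+1}=\frac\gamma4\,c^{2Tk^2}h_k. \tag{7}$$

The vector $z_k$ will lie in the cube of side $h_k$ centred at $0$. Hence $\|z_k\|\le R_k/4$ and $R_{k+1}\le R_k/4$, and

$$\|(\chi_kJz_k)^{(j)}\|\le2^{-k}\beta\quad(0\le j\le p),\qquad\overline{\mathcal B}(\rho_{k+1},R_{k+1})\subset\overline{\mathcal B}(\rho_k,R_k/2). \tag{8}$$

The function $\chi_k$ equals $1$ on $\overline{\mathcal B}(\rho_k,R_k/2)$ and vanishes outside $\overline{\mathcal B}(\rho_k,R_k)$. By induction, $H_k(u)=J(u-\rho_k)$ on $\overline{\mathcal B}(\rho_k,R_k)$.

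*Step 2: stage $k$.* We make the choices so that the following holds.

$(*)$ When the segments of stage $k$ are executed for $H_{k+1}$, every visited point lies outside $\overline{\mathcal B}(\rho_{k+1},R_{k+1})$.

By (8), property $(*)$ ensures that later perturbations never alter these segments. In particular, the state of each run at the start of stage $k$ does not depend on the choices made in that stage.

Process the at most $Tk$ instructions of the stage one at a time, treating $z=z_k$ as a variable. We maintain a cube $Q$, initially of side $h_k$ and centred at $0$, and an interval $\mathcal I$, initially $[R_k^2/2,R_k^2]$. We preserve two conditions:

- The instructions processed so far follow the same branches for all $z\in Q$ and all choices of $[a_k,b_k]\subset\mathcal I$.
- Each register is a rational function of $z$ alone, whose denominator has no zero on $Q$.

To *fix the sign* of such a function means to shrink $Q$ by applying Lemma 1 to its numerator.

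At a branch, fix the sign of the tested register. At a division, fix the sign of the divisor. At an evaluation with argument $u(z)$, first fix the signs of

$$\|u(z)-\rho_j\|^2-a_j,\qquad\|u(z)-\rho_j\|^2-b_j\qquad(j<k).$$

The value and derivatives of $H_k$ at $u(z)$ are then those of a single polynomial map of degree at most $4p+2$.

Next, fix the sign of $\|u(z)-\rho_k\|^2-\mu$, where $\mu$ is the midpoint of $\mathcal I$. If it is nonpositive, replace $\mathcal I$ by its upper half and put $\sigma=1$. Otherwise replace $\mathcal I$ by its lower half and put $\sigma=0$. For every remaining choice of $[a_k,b_k]$, the function $\chi_k$ equals $\sigma$ at $u(z)$ and its derivatives up to order $p$ vanish there. The evaluation is therefore that of $H_k-\sigma Jz$, and both conditions are preserved.

Finally, at every visited point $u(z)$, fix the sign of

$$\|u(z)-\rho_k-z\|^2-R_{k+1}^2. \tag{9}$$

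The registers are constant at the start of a segment. A segment has at most $T$ instructions, each given by a rational formula of bounded degree. So all numerators above have degree at most some $D(m,p,T)$, independent of $k$. At most $2k$ signs are fixed per instruction. Hence the side $h$ of $Q$ always satisfies

$$h\ge c^{2Tk^2}h_k=4R_{k+1}/\gamma. \tag{10}$$

We claim that (9) is positive on $Q$ once its sign is fixed. Suppose instead that it is nonpositive on $Q$. At most $m-1$ counted instructions precede the visit in the current segment. Their results, padded with zeros, define a continuous map $w:Q\to\mathbb R^{m-1}$.

The Borsuk–Ulam theorem [14] states that a continuous map from a sphere in $\mathbb R^m$ to $\mathbb R^{m-1}$ takes the same value at two antipodal points. Apply it to the sphere inscribed in $Q$. We obtain $z,z'\in Q$ with $\|z-z'\|=h$ and $w(z)=w(z')$. (For $m=1$, take the two endpoints of $Q$.) By (8), Lemma 2 applies with $g(u)=H_k(u)-Ju$, and gives

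$$\gamma h\le\|(u(z)-z)-(u(z')-z')\|\le2R_{k+1}.$$

This contradicts (10), and the claim follows.

At the end of the stage, take any $z_k\in Q$ and put $[a_k,b_k]=\mathcal I$. The interval was halved at most $Tk$ times, so $b_k-a_k\ge\omega_kR_k^2$. The positivity of (9) gives $(*)$.

*Step 3: the limit.* By (8), $H_k$ converges in $C^p$ to a map $H$ satisfying (a). The centres $\rho_k$ converge to a point $\rho^*$ lying in every ball $\overline{\mathcal B}(\rho_k,R_k/2)$. Letting $k\to\infty$ in

$$H_k(\rho^*)=J(\rho^*-\rho_k),\qquad H_k'(\rho^*)=J$$

gives $H(\rho^*)=0$ and $H'(\rho^*)=J$. The zero is unique because $\beta\|J^{-1}\|<1$.

By $(*)$, the runs for $H$ are the ones constructed above. The iterate $x_n$ of run $i$ is output in stage $k=i+\lfloor\nu_n/m\rfloor$. Hence $\|x_n-\rho^*\|\ge R_{k+1}/2$. From (7),

$$\log(1/R_{k+1})\le p\log(1/R_k)+C_1k^2$$

for a constant $C_1$. Since $\sum k^2p^{-k}<\infty$, it follows that $\log(1/R_k)\le C_2p^k$. This proves (6). ∎

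**Remark** For $p=2$, these operators satisfy the hypotheses of [1]. Take $[x,y;H]=\int_0^1H'(y+t(x-y))\,dt$. Then $\|A_0^{-1}\|\le2\|J^{-1}\|$, and all four Lipschitz and center-Lipschitz constants of [1] can be taken equal to $\beta\|J^{-1}\|$, which is as small as we wish. The remaining conditions of [1, Theorem 1] hold when $x_0$ and $y_0$ are close to $\rho^*$.

## 3 Analysis of computational efficiency

We now construct a method with $op=m+1$. Let $x$ be the current iterate, and write

$$P_j(v)=\frac{H^{(j)}(x)v^j}{j!}\qquad(1\le j\le p-1).$$

The matrix $(i^l)_{i,l=1}^{p-1}$ has a rational inverse. So there are integers $\kappa\ge1$ and $c_{ji}$, depending only on $p$, such that Taylor's formula gives

$$\Delta_j(v):=\sum_{i=1}^{p-1}c_{ji}\bigl(H(x+iv)-H(x)\bigr)=\kappa P_j(v)+O(\|v\|^p). \tag{11}$$

Fixed integer multiples are formed by additions, so $\Delta_j$ needs no counted instruction.

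Put $B=\kappa H'(x)$ and define

$$N_1=I,\qquad N_{l+1}=l\,BN_l-\operatorname{tr}(BN_l)\,I,\qquad N=N_m. \tag{12}$$

This is the Faddeev–LeVerrier recursion [10, Ch. IV] with its denominators cleared. It gives

$$BN=NB=dI,\qquad d=(-1)^{m-1}(m-1)!\,\det B.$$

The recursion is linear in $N_1$. Started from $tI$, it produces $tN$ using only additions, subtractions and applications of $B$ to vectors. The same operations then produce

$$dt=\bigl(B(tN)\bigr)_{11},\qquad Nv=\sum_{j=1}^m(v_jN)\mathbf e_j,$$

where $\mathbf e_j$ is the $j$th unit vector. Replace every application of $B$ by $\Delta_1$, and call the resulting procedures $\hat d(t)$ and $\hat N(v)$. They use no counted instruction. On vectors, $\hat d$ acts componentwise, and $\hat d^{\,j}$ denotes its $j$-fold composition.

One step $x\mapsto x^+$ of the method is

$$
\left.\begin{aligned}
&\varepsilon=\sum_{i=1}^m|H_i(x)|,\qquad\lambda=\frac{\varepsilon}{\hat d^{\,2}(\varepsilon)},\qquad\zeta_1=-\lambda\cdot\kappa H(x),\\
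&\zeta_{l+1}=\zeta_1-\sum_{j=2}^{p-1}\hat d^{\,j-2}\bigl(\Delta_j(\hat N(\zeta_l))\bigr),\qquad l=1,\dots,p-2,\\
&x^+=x+\hat d\bigl(\hat N(\zeta_{p-1})\bigr).
\end{aligned}\right\} \tag{13}
$$

Here $H_i$ is the $i$th component of $H$. For $p=2$ the middle line is absent.

**Theorem 2** *Suppose that $H^{(p-1)}$ is Lipschitz near a zero $\rho^*$ and that $H'(\rho^*)$ is nonsingular. Method (13) uses $m$ products, one division, $O(p^3m^4)$ scalar evaluations of $H$ and no derivatives. There is a constant $C$ such that, for all $x$ sufficiently close to $\rho^*$,*

$$\|x^+-\rho^*\|\le C\|x-\rho^*\|^p.$$

**Proof:** The only counted instructions are the division in $\lambda$ and the $m$ products in $\zeta_1$. Absolute values need only sign tests. One use of $\Delta_j$ takes $O(pm)$ scalar evaluations. One use of $\hat N$, or of $\hat d$ on a vector, calls $\Delta_1$ at most $O(m^3)$ times. With Horner's rule for the sum over $j$, there are $O(p^2)$ such uses. This gives the stated count.

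If $x=\rho^*$, then $x^+=x$. Otherwise put $\delta=\|x-\rho^*\|$. For small $\delta$, the matrices $B$ and $N$ are bounded, $d$ is bounded away from zero, and $\varepsilon$ lies between two positive multiples of $\delta$. All constants below are independent of $x$.

If $v=O(\delta)$ and $\hat v=v+O(\delta^p)$, then (11) gives

$$\Delta_j(\hat v)=\kappa P_j(v)+O(\delta^p),\qquad\kappa P_j(v)=O(\delta).$$

Applying this finitely many times shows that, on such arguments, $\hat d$ and $\hat N$ agree with multiplication by $d$ and $N$ up to $O(\delta^p)$. In particular, $\lambda=d^{-2}+O(\delta^{p-1})$. Define

$$G(\zeta)=\kappa\sum_{j=2}^{p-1}d^{\,j-2}P_j(N\zeta).$$

Then every $\zeta_l$ is $O(\delta)$, and

$$\zeta_1=-\kappa d^{-2}H(x)+O(\delta^p),\qquad\zeta_{l+1}=\zeta_1-G(\zeta_l)+O(\delta^p). \tag{14}$$

Let $\zeta^*=d^{-2}B(\rho^*-x)$, so that $\rho^*-x=dN\zeta^*$. Expanding $\kappa H(\rho^*)=0$ about $x$ gives

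$$0=\kappa H(x)+d^2\zeta^*+d^2G(\zeta^*)+O(\delta^p).$$

Therefore

$$\zeta^*=\zeta_1-G(\zeta^*)+O(\delta^p). \tag{15}$$

The polynomial $G$ has no terms of degree below two. So $G(\zeta^*)=O(\delta^2)$, and $G$ has Lipschitz constant $O(\delta)$ on balls of radius $O(\delta)$ about $0$. By (14), (15) and induction,

$$\zeta_l-\zeta^*=O(\delta^{l+1})\qquad(1\le l\le p-1).$$

Hence $x^+=x+dN\zeta^*+O(\delta^p)=\rho^*+O(\delta^p)$. ∎

**Theorem 3** *For all $m\ge1$ and $p\ge2$,*

$$p^{1/(m+1)}\le CEI_p(m)\le p^{1/m}.$$

*In particular, $m\log CEI_p(m)\to\log p$ as $m\to\infty$.*

**Proof:** Theorem 2 gives the first inequality. For the second, take a method of order $q$ and index $q^{1/op}$. Insert a dummy product in every pass that has no counted instruction; this does not change $op$. Apply Theorem 1 with $\Sigma$ the set of all rational starting data.

For the resulting $H$, the open set in the definition of order contains an element of $\Sigma$. Along that run, $\nu_n\le n\,op+O(1)$. By (6), $\bar q^{\,n}=O(p^{n\,op/m})$ for every $\bar q\in(1,q)$. Thus $q\le p^{op/m}$. ∎

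Theorem 2 also shows that, on $C^\infty$ operators, the index is unbounded for every $m$.

Method (13) needs many more evaluations than (3). For generic Jacobians, most of the gain survives with only about four times the evaluations of (3). The construction is a finite-difference form of the Krylov–Hankel solver of Wiedemann [15], using the factorization in [16, Lemma 3.1]. Write

$$\mathcal K(J)=\bigl(\mathbf e_1^TJ^{\,i+j-1}\mathbf e_1\bigr)_{i,j=1}^m.$$

The polynomial $\det\mathcal K(J)$ is not identically zero: it is nonzero for every nonsingular irreducible symmetric tridiagonal $J$.

**Proposition 1** *There is a derivative-free method with $r\le4m^2$ and $op=O(m\log^2(2m))$ that converges locally with order two for every $H\in\mathcal F_2$ satisfying $\det\mathcal K(H'(\rho^*))\ne0$.*

**Proof:** Let $J=H'(x)$ and $\Delta v=H(x+v)-H(x)$, and take $\varepsilon,\delta$ as above. If $\varepsilon=0$, keep $x$. Otherwise compute, with powers of $\Delta$ denoting compositions,

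$$s_i=\mathbf e_1^T\Delta^i(\varepsilon\mathbf e_1)\quad(1\le i\le2m-1),\qquad b_i=\mathbf e_1^T\Delta^{i-1}(H(x))\quad(1\le i\le m).$$

Solve the Hankel system $(s_{i+j-1})\xi=b$. A nonsingular Toeplitz or Hankel system of size $m$ can be solved with $O(m\log^2(2m))$ arithmetic operations [17]. Starting from $v=\varepsilon\xi_m\mathbf e_1$, put

$$v\leftarrow\Delta v+\varepsilon\xi_j\mathbf e_1\qquad(j=m-1,\dots,1),$$

and set $x^+=x-v$. In all, $H$ is evaluated at $4m-2$ points.

Let $U$ have rows $\mathbf e_1^TJ^{i-1}$, and let $V$ have columns $J^{j-1}\mathbf e_1$. Then $\mathcal K(J)=UJV$, so $J^{-1}=V\mathcal K(J)^{-1}U$ for $x$ near $\rho^*$. The computed Hankel matrix is $\varepsilon(\mathcal K(J)+O(\delta))$, and $b=UH(x)+O(\delta^2)$. Thus

$$v=V\varepsilon\xi+O(\delta^2)=J^{-1}H(x)+O(\delta^2).$$

So $x^+$ differs from the Newton iterate (2) by $O(\delta^2)$. ∎

Theorem 1 still applies under this restriction, because its matrix $J$ may be chosen with $\det\mathcal K(J)\ne0$. Table 1 summarizes the case $p=2$.

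**Table 1** Evaluations, operations and index for a Lipschitz derivative, as $m\to\infty$

| Method | $r$ | $op$ | $q$ | $\log CEI$ |
|---|---|---|---|---|
| Double step Secant (3) | $m^2+m$ | $(m^3+9m^2-m)/3$ | $1+\sqrt2$ | $\sim3\log(1+\sqrt2)/m^3$ |
| Proposition 1 (generic Jacobian) | $\le4m^2$ | $O(m\log^2m)$ | $2$ | $\Omega(1/(m\log^2m))$ |
| Method (13) | $O(m^4)$ | $m+1$ | $2$ | $(\log2)/(m+1)$ |
| Any method of Section 2 | arbitrary | | | $\le(\log2)/m$ |

## 4 Examples

**Example 1** For $m=p=2$, the idea behind (13) takes a short form. Put $\Delta_{ij}(t)=H_i(x+t\mathbf e_j)-H_i(x)$ and $\varepsilon=|H_1(x)|+|H_2(x)|$. Define

$$\lambda=\frac{\varepsilon}{\Delta_{11}(\Delta_{22}(\varepsilon))-\Delta_{12}(\Delta_{21}(\varepsilon))},\qquad w=\lambda H(x),$$

$$x^+=x-\begin{pmatrix}\Delta_{22}(w_1)-\Delta_{12}(w_2)\\ \Delta_{11}(w_2)-\Delta_{21}(w_1)\end{pmatrix}.$$

Since $\Delta_{ij}(t)=\partial_jH_i(x)\,t+O(t^2)$, we have $\lambda=1/\det H'(x)+O(\delta)$. The step is therefore Cramer's rule for (2), up to an error $O(\delta^2)$. It uses 10 evaluations and 3 counted operations, against 6 and 14 for (3). Its index is $2^{1/3}\approx1.260$, that of (3) is about $1.065$, and no method exceeds $\sqrt2$ on $\mathcal F_2$.

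**Example 2** Take $m=16$, the size of the discretized elliptic problem in [1]. Table 2 evaluates the dense operation counts given there for the methods $\phi_0,\dots,\phi_3$ and for (3). The entries come from the formulas, not from timings.

**Table 2** Comparison of indices for $m=16$ and $p=2$

| Method | $op$ | $q$ | $10^4\log CEI$ |
|---|---|---|---|
| $\phi_0$ | 1872 | $(1+\sqrt5)/2$ | 2.57 |
| $\phi_1$ | 2128 | $2$ | 3.26 |
| $\phi_2$ | 3744 | $1+\sqrt2$ | 2.35 |
| $\phi_3$ | 3760 | $1+\sqrt3$ | 2.67 |
| Double step Secant (3) | 2128 | $1+\sqrt2$ | 4.14 |
| Method (13) | 17 | $2$ | 407.7 |
| Bound of Theorem 3 | | | 433.2 |

Method (13) improves $\log CEI$ by a factor of about 98. On $\mathcal F_2$, no method can improve on it by a further factor greater than $17/16$.

## 5 Conclusions

For systems with a Lipschitz derivative and a regular zero, the best value of the index used in [1] lies between $2^{1/(m+1)}$ and $2^{1/m}$. The upper bound holds for all methods of Section 2, however many evaluations they make per step. It is forced by a single nearly affine operator, chosen for the method, on a dense set of starting data. With a Lipschitz derivative of order $p-1$, the base $2$ becomes $p$. On smooth operators the index is unbounded, so it cannot rank methods there without a limit on evaluations.

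These results concern exact arithmetic. The convergence of (13) is local, its $EI$ is worse than that of (3), and we make no claim about its numerical stability. The exact value of $CEI_p(m)$ within the interval (4) remains open.

## References

1. Kumar, A., Gupta, D.K., Martínez, E., Singh, S.: Semilocal convergence of a Secant-type method under weak Lipschitz conditions in Banach spaces. J. Comput. Appl. Math. 330 (2018) 732–741.
2. Potra, F.A., Pták, V.: Nondiscrete induction and a double step secant method. Math. Scand. 46 (1980) 236–250.
3. Ren, H., Argyros, I.K.: On the convergence of King-Werner-type methods of order $1+\sqrt2$ free of derivatives. Appl. Math. Comput. 256 (2015) 148–159.
4. Traub, J.F.: *Iterative Methods for the Solution of Equations*. Prentice-Hall (1964).
5. Grau-Sánchez, M., Noguera, M., Amat, S.: On the approximation of derivatives using divided difference operators preserving the local convergence order of iterative methods. arXiv:1110.2281 (2011).
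6. Castro Marín, R.A.: Proof of the Cordero-Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801 (2026).
7. Paterson, M.S.: Efficient iterations for algebraic numbers. In: *Complexity of Computer Computations*, Plenum (1972) 41–52.
8. Kung, H.T.: A bound on the multiplicative efficiency of iteration. J. Comput. System Sci. 7 (1973) 334–342.
9. Knoll, D.A., Keyes, D.E.: Jacobian-free Newton–Krylov methods: a survey of approaches and applications. J. Comput. Phys. 193 (2004) 357–397.
10. Gantmacher, F.R.: *The Theory of Matrices*, Vol. 1. Chelsea (1959).
11. Tougeron, J.-C.: *Idéaux de fonctions différentiables*. Springer (1972).
12. Traub, J.F., Woźniakowski, H.: *A General Theory of Optimal Algorithms*. Academic Press (1980).
13. Winograd, S.: On the number of multiplications necessary to compute certain functions. Comm. Pure Appl. Math. 23 (1970) 165–179.
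14. Matoušek, J.: *Using the Borsuk–Ulam Theorem*. Springer (2003).
15. Wiedemann, D.H.: Solving sparse linear equations over finite fields. IEEE Trans. Inform. Theory 32 (1986) 54–62.
16. Eberly, W., Giesbrecht, M., Giorgi, P., Storjohann, A., Villard, G.: Solving sparse integer linear systems. arXiv:cs/0603082 (2006).
17. Brent, R.P., Gustavson, F.G., Yun, D.Y.Y.: Fast solution of Toeplitz systems of equations and computation of Padé approximants. J. Algorithms 1 (1980) 259–295.
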